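# Decoding Rounds versus Public Communication in Chained Polar Codes for Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sultana and Chou share a secret from correlated randomness by chaining polar blocks, which each qualified set of participants decodes one after another. We determine how much of this sequential work is unavoidable. Suppose that there are $L$ minimal qualified sets, that the blocks are decoded in $T$ parallel rounds, and that the public message may be $\rho$ times as long as the message needed by the weakest qualified set alone. We give an explicit chain that works for every source whenever
$$L\le \Big(1-\frac1T\Big)^{T-1}\,\frac{\rho+\rho^2+\dots+\rho^T}{T}.$$
For every access structure, we construct binary sources showing that this condition is necessary for chains that decode whole blocks, up to a factor $1+o(1)$ as $L\to\infty$, uniformly in $T$. Pausing the decoders inside blocks gains at most a factor $e+o(1)$ in $L$. In both models, for $1<\rho\le2$, the worst-case number of rounds is $(\ln L+\ln\ln L+O(1))/\ln\rho$.

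The lower bounds allow nonlinear public messages and any number of blocks. They assume successive cancellation decoding of Arıkan's transform of the source on a fixed schedule, with frozen values computed exactly from the public message and earlier decisions.

## I. Introduction

Secret sharing originates with Shamir [1] and Blakley [2]. A dealer gives out information from which the qualified sets of participants can compute a secret, while the unqualified sets remain ignorant of it. In the source model of this problem, the dealer and the participants observe correlated random variables, and the dealer can send one public message of limited rate.

Sultana and Chou [3] gave an explicit scheme for this model and an arbitrary access structure. Each qualified set first reconstructs a sequence held by the dealer, and the secret is a hash of this sequence. The reconstruction uses polar codes. Different qualified sets need different coordinates of a polar block, and sending all of them would exceed the target public rate. The scheme therefore *chains* many blocks: it sends sums of messages meant for different sets, and each set cancels the unwanted terms using blocks it has already decoded.

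Chaining makes the decoding sequential. With $L$ qualified sets of equal strength and a relative excess $\delta$ in public rate, the decoders of [3] process about $((L-1)/\delta)^{L-1}$ blocks, or more, in turn. Since $L$ can be exponential in the number of participants, we ask how many rounds remain necessary if the chain is redesigned freely and arbitrarily many blocks are decoded at once.

### A. Contributions

We first construct a chain that serves $(1-1/T)^{T-1}(\rho+\dots+\rho^T)/T$ minimal qualified sets in $T$ rounds, where $\rho=1+\delta$. It can be substituted for the chain of [3].

We then prove two lower bounds. The first shows that, as $L\to\infty$, this construction is optimal among chains that decode whole blocks, including the leading constant. The second covers decoders that pause inside blocks, and on our sources it is attained with one additional round. For a majority of $J$ participants and $0<\delta\le1$, the worst-case number of rounds is
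$$\frac{J\ln2+\frac12\ln J+O(1)}{\ln(1+\delta)}.$$

The lower bounds hold for the actual polar index sets of explicit sources. They limit the decoding architecture of Definition 1, not the secret capacity. The excess $\delta$ is relative to the target public rate, which is very small for these sources.

### B. Related works

Hassani, Korada, and Urbanke [4] showed that a single polar code under successive cancellation does not, in general, achieve the compound capacity. Hassani and Urbanke [5] removed this loss by chaining, and Ye and Barg [6] adapted chaining to source coding with side information. The chain of [3] follows [6].

Ye and Barg also arranged the chaining steps in a balanced tree, which needs about $(\lceil\log L\rceil/\delta)^{\lceil\log L\rceil}$ blocks. That chain can be pipelined to run in about $(\log L)^2/\delta$ rounds (see Section VI-C). We know of no earlier lower bound on the number of rounds.

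The staircase construction of [5] pauses the decoders inside blocks, and its source coding counterpart is covered by Theorem 2. The construction of Şaşoğlu and Wang [7] changes the transform and is outside our model.

Several ideas in the proofs come from other settings.

- For $T=2$, our chain is the delivery rule of coded caching [8].
- Indexing blocks by integer vectors so that unit shifts nearly coincide resembles interference alignment [9].
- Proposition 1 uses nearly orthogonal directions in a grid, as in the Ruzsa–Szemerédi graphs of [10].
- Lemma 2 is a form of the acyclic-set bound of index coding [11]. Averaging such bounds over orders of the receivers appears in [12], [13].

### C. Organization of the paper

Sections II and III give the notation and the model, and Section IV states the results. Section V constructs the sources and the tools for the lower bounds. Sections VI to VIII prove the main results, and Section IX concludes.

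## II. Notation

Write $[a]\triangleq\{1,\dots,a\}$. Components of vectors carry superscripts, and $V[\mathcal S]$ is the subvector of $V$ indexed by $\mathcal S$. The function $\log$ has base 2, $h_b$ is the binary entropy function, and $0^0=1$. For $q\ge0$ and $T\ge 1$, define
$$f_T(q)\triangleq\sum_{t=0}^{T-1}q^t,\qquad \Lambda_T(q)\triangleq\frac{qf_T(q)}T,\qquad c_T\triangleq\Big(1-\frac1T\Big)^{T-1}>\frac1e,$$
and set $f_0\triangleq0$. Define also
$$r_{0,T}\triangleq0,\qquad r_{j+1,T}\triangleq r_{j,T}+\frac1{f_T(r_{j,T})}=\frac{f_{T+1}(r_{j,T})}{f_T(r_{j,T})}.\tag{1}$$
Thus $r_{1,T}=1$ and $r_{2,T}=1+1/T$.

## III. Problem Statement

Consider a finite memoryless source $p_{XY_1\cdots Y_J}$ with $X$ binary. The dealer observes $X$ and Participant $j$ observes $Y_j$. Let $\mathbb A$ be a monotone access structure with minimal sets $\mathcal A_1,\dots,\mathcal A_L$, where $L\ge2$. We call $\mathcal A_l$ Decoder $l$. A larger qualified set uses one of its minimal subsets.

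We describe the case $U=X$ of [3, Proposition 1], and return to a general auxiliary variable $U$ in Section IV-B. Let $N=2^n$, $G_n\triangleq\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$, and $V^{1:N}\triangleq X^{1:N}G_n$. Fix $\beta\in(0,1/2)$ and define
$$\mathcal H_l\triangleq\big\{j\in[N]:H(V^j|V^{1:j-1}Y_{\mathcal A_l}^{1:N})\ge2^{-N^\beta}\big\},\qquad m\triangleq\max_l|\mathcal H_l|.$$

**Lemma 1** ([14], [15]). *For every binary memoryless source with finite side information and every $\beta\in(0,1/2)$, the set defined in this way satisfies $|\mathcal H_l|/N\to H(X|Y_{\mathcal A_l})$. Given the side information and the frozen values $V[\mathcal H_l]$, successive cancellation recovers $V^1,\dots,V^N$ in this order, with error probability at most $N2^{-N^\beta}$.*

Hence $m/N$ tends to $\max_lH(X|Y_{\mathcal A_l})$, the public rate targeted in [3]. The dealer holds $k$ transformed blocks $V_1,\dots,V_k$.

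**Definition 1.** A *$T$-round chain with expansion $\rho$* consists of

- a number of blocks $k$ and an arbitrary map $\Phi$ on $(\{0,1\}^N)^k$ that takes at most $2^{\rho km}$ values;
- for each $l\in[L]$ and $i\in[k]$, integers $0=\nu_l(i,0)\le\dots\le\nu_l(i,T)=N$.

For all $l\in[L]$ and $t\in[T]$, the frozen values
$$\big(V_i^j:\ i\in[k],\ j\in\mathcal H_l,\ \nu_l(i,t-1)<j\le\nu_l(i,t)\big)\tag{2}$$
must be a function of $\Phi(V_1,\dots,V_k)$ and of the prefixes $V_i^{1:\nu_l(i,t-1)}$, $i\in[k]$. The chain operates as follows.

1. The dealer publishes $\Phi(V_1,\dots,V_k)$.
2. In Round $t$, Decoder $l$ computes (2). It then advances successive cancellation in every block $i$, in parallel, up to position $\nu_l(i,t)$.

The chain is *whole-block* if every $\nu_l(i,t)$ equals $0$ or $N$.

Until its first wrong decision, a decoder computes (2) correctly. Its error probability is therefore at most $kN2^{-N^\beta}$. The chains of [3] and [6] are whole-block.

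**Definition 2.** Let $T^*(\mathbb A,\rho)$ be the least $T$ such that, for every source and all large $N$, a $T$-round chain with expansion $\rho$ exists. Define $T^*_{\rm w}(\mathbb A,\rho)$ in the same way for whole-block chains.

## IV. Main Results

### A. Rounds and public communication

**Theorem 1.** *If $L\le c_T\Lambda_T(\rho)$, then for every source and every $N$ there is an explicit linear whole-block chain with $T$ rounds, expansion $\rho$, and at most $T^{L-1}$ blocks.*

*Proof.* See Sections VI-A and VI-B. ∎

Far fewer blocks suffice if one accepts a constant factor in the number of rounds.

**Proposition 1.** *Let $\rho>1$ and $d\triangleq3\lceil\log L\rceil$. For every source and every $N$, there is a linear whole-block chain with expansion $\rho$, at most $1+6d/\ln\rho$ rounds, and $\lceil d/\ln\rho\rceil^d$ blocks.*

*Proof.* See Section VI-C. ∎

The next two theorems concern the source constructed in Proposition 2 below. It depends only on $\mathbb A$ and on a parameter $\epsilon>0$. In both theorems, $N$ exceeds a threshold that does not depend on $k$, $T$, or $\rho$.

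**Theorem 2.** *For this source, every $T$-round chain with expansion $\rho$ satisfies*
$$(1+\epsilon)\rho\ge r_{L,T}.$$
*For the same source, there is a $(T+1)$-round chain with expansion $r_{L,T}+L\epsilon$.*

*Proof.* See Section VII. ∎

By Lemma 4 below, the lower bound implies $L\le(1+o(1))\Lambda_T((1+\epsilon)\rho)$ as $L\to\infty$. This is within a factor $e+o(1)$ of Theorem 1. For whole-block chains, that factor disappears.

**Theorem 3.** *There is a sequence $\zeta_L\to0$, depending on $L$ only, such that for this source every whole-block $T$-round chain with expansion $\rho$ satisfies*
$$(1-\zeta_L)L\le c_T\Lambda_T\big((1+\epsilon)\rho\big).$$

*Proof.* See Section VIII. ∎

**Corollary 1.** *For every access structure with $L\ge2$ minimal sets and every $\rho\in(1,2]$, both $T^*(\mathbb A,\rho)$ and $T^*_{\rm w}(\mathbb A,\rho)$ are*
$$\frac{\ln L+\ln\ln L+O(1)}{\ln\rho},$$
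*with an absolute implied constant.*

*Proof.* By Theorem 1, $\Lambda_T(\rho)\ge eL$ is sufficient. By Theorem 2 with $\epsilon\to0$ and Lemma 4, $\Lambda_T(\rho)\ge L/2$ is necessary. With $u\triangleq T\ln\rho$,
$$\Lambda_T(\rho)=\frac{\rho\ln\rho}{\rho-1}\cdot\frac{e^u-1}u.$$
The first factor lies in $[1,2]$. The second increases with $u$ and, for fixed $c>0$, first exceeds $cL$ at $u=\ln L+\ln\ln L+O(1)$. Rounding $T$ changes $u$ by at most $\ln2$. ∎

For a majority of $J$ participants, $L=\Theta(2^J/\sqrt J)$, which gives the formula of Section I-A.

**Example 1.** For $L=2$, Theorem 2 gives the worst-case bound $\rho\ge1+1/T$. The two-decoder chain of [3], [6] with $T$ blocks attains it. For two out of three participants and $T=3$, the scheme of Section VI-A with $s=7$ has six blocks and expansion $5/3$. No three-round chain has a worst-case expansion below $r_{3,3}=175/111\approx1.577$.

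### B. Application to rate-limited secret sharing

With a general auxiliary variable $U$, the dealer of [3] quantizes each block and derives from it one message per qualified set. The chains of Theorem 1 and Proposition 1 use only two properties of these messages. A decoder recovers a quantized block from its own message and observations, and a quantized block determines all of its messages.

These chains can therefore replace the chaining step of [3, Section VI] without altering the quantizer. The chained part of the public message then has asymptotic rate at most $\rho\max_lI(U;X|Y_{\mathcal A_l})$. The hashing step of [3] accounts for this message by subtracting its length, so each additional public bit costs at most one secret bit.

## V. Auxiliary Results

### A. A source with separated index sets

**Proposition 2.** *For every access structure with $L\ge 2$ minimal sets and every $\epsilon>0$, there are $R\in(0,1)$ and a source with $X$ uniform such that:*

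1. *$H(X|Y_{\mathcal A_l})=R$ for every $l$, and the observation of every unqualified set is independent of $X$.*
2. *For all large $N$, there are disjoint intervals $\mathcal I_1,\dots,\mathcal I_L\subseteq[N]$, in increasing order, such that $\mathcal W_l\triangleq\mathcal H_l\cap\mathcal I_l$ has at least $m/(1+\epsilon)$ elements.*

For this source, the choice $U=X$ in [3] gives the secret rate $1-R$ at public rate $R$. This is the secret capacity, because $I(X;Y_{\mathcal A_1})=1-R$.

*Proof.* Let $K\ge2$ be an integer. For $0\le l\le L$, set
$$\lambda_l\triangleq K^l,\qquad p_l\triangleq2^{-\lambda_l},\qquad R\triangleq p_L,\qquad w_l\triangleq p_l/R.$$
The numbers $w_0>\dots>w_L=1$ are powers of two. For $l\ge1$, let $\alpha_l\triangleq R/h_b(p_l)$. Since $h_b(p_l)\ge p_l\lambda_l$,
$$w_l\alpha_l\le1/\lambda_l.\tag{3}$$
In particular, $\alpha_l<1$.

Given $X$, generate $Z_1,\dots,Z_L$ independently, as follows. The variable $Z_l$ consists of a flag and a bit, and the flag is raised with probability $\alpha_l$. If it is not raised, the bit is $X$. If it is raised, the bit is $X$ flipped with probability $p_l$. Thus $H(X|Z_l)=R$.

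As in [16], split each $Z_l$ into uniformly random additive shares, one for each member of $\mathcal A_l$. Let $Y_j$ be the list of shares of Participant $j$. The observation of a set $\mathcal B$ is equivalent to $(Z_l:\mathcal A_l\subseteq\mathcal B)$ together with independent noise. No minimal set contains another, so Property 1 follows.

To locate $\mathcal H_l$, we examine a branch of the polarization tree, as in [4]. Fix a power of two $w$, and cut $X^{1:N}$ into $w$ consecutive segments of length $N'\triangleq N/w$. The first column of $G_{\log w}$ consists of ones, so $V^{1:N'}$ is the polar transform of the sum of these segments. This sum is a memoryless source, each symbol of which has $w$ observations as side information.

For $\beta<\beta'<1/2$ and large $N$, the threshold $2^{-N^\beta}$ lies between $2^{-(N')^{\beta'}}$ and $2^{-(N')^\beta}$. Applying Lemma 1 with both exponents gives
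$$\frac{|\mathcal H_l\cap[N/w]|}N\longrightarrow\psi_l(w)\triangleq\frac1wH(X^1\oplus\dots\oplus X^w\,|\,Z_l^{1:w}).$$

By considering the event that exactly one flag is raised, and using (3),
$$\psi_l(w_l)\ge\alpha_l(1-\alpha_l)^{w_l-1}h_b(p_l)\ge R(1-1/K).$$
For $w=w_{l-1}$, the parity of the observed bits is wrong with probability at most $w_{l-1}\alpha_lp_l\le p_{l-1}/\lambda_l\le1/2$. Fano's inequality and the bound $h_b(u)\le u\log(e/u)$ give
$$\psi_l(w_{l-1})\le R\,\frac{\lambda_{l-1}+\log(e\lambda_l)}{\lambda_l}\le R\,\frac{1+\log(eK)}K.$$

Let $\mathcal I_l$ consist of the integers in $(N/w_{l-1},N/w_l]$. Then
$$\lim_{N\to\infty}\frac{|\mathcal W_l|}N=\psi_l(w_l)-\psi_l(w_{l-1})\ge R\Big(1-\frac{2+\log(eK)}K\Big).$$
Since $m/N\to R$, Property 2 holds for $K$ large enough. ∎

### B. Screenings

Fix a $T$-round chain with expansion $\rho$ for this source, and let $\sigma\triangleq(1+\epsilon)\rho$. Let $x_l(i)\in[T]$ be the round in which Decoder $l$ completes $\mathcal W_l$ in Block $i$, that is, the least $t$ with $\nu_l(i,t)\ge\max\mathcal W_l$.

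**Definition 3.** A *screening* is an ordering $l_1,\dots,l_L$ of the decoders together with thresholds $t_1,\dots,t_L\in[T]$. Every block is alive at Step 1. A block $i$ that is alive at Step $j$

- *scores* one point at this step if $x_{l_j}(i)\le t_j$;
- is alive at the next step if and only if $x_{l_j}(i)\ge t_j$.

**Lemma 2.** *The average score of the blocks is at most $\sigma$ for every screening with ordering $1,\dots,L$. For a whole-block chain, this holds for every ordering.*

*Proof.* Let $\mathcal V$ be the set of inputs $(V_1,\dots,V_k)$ in which $V_i[\mathcal W_{l_j}]$ is arbitrary whenever Block $i$ scores at Step $j$, and all other bits are zero. If the total score is $S$, then $\log|\mathcal V|\ge Sm/(1+\epsilon)$. It therefore suffices to prove that $\Phi$ is injective on $\mathcal V$.

Take two inputs in $\mathcal V$ with the same image. Suppose that they agree, in every block, on $\mathcal W_{l_1},\dots,\mathcal W_{l_{j-1}}$. Write $l=l_j$ and $t=t_j$. We show that they also agree on $\mathcal W_l$.

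Let $u<t$, and suppose that the prefix $[\nu_l(i,u)]$ meets $\mathcal W_{l_{j'}}$ for some $j'>j$. Then $x_l(i)\le u$. For the ordering $1,\dots,L$, this is because $\mathcal W_{l_{j'}}$ lies after $\mathcal W_l$. For a whole-block chain, it is because a nonempty prefix is the entire block. Hence Block $i$ is not alive after Step $j$, and both inputs vanish on $\mathcal W_{l_{j'}}$ in this block.

It follows that, within the prefixes of any round $u<t$, the inputs can differ only on $\mathcal W_l\subseteq\mathcal H_l$. By Definition 1 and induction on the round, they agree on the frozen values (2) of Rounds $1,\dots,t$. They thus agree on $\mathcal W_l$ in every block with $x_l(i)\le t$. In the other blocks, both vanish on $\mathcal W_l$. Induction on $j$ completes the proof. ∎

The following distribution of thresholds treats all rounds up to $D$ equally.

**Lemma 3.** *Let $q\ge0$, and let $t$ have distribution $\pi_{D,q}(t)\triangleq q^{D-t}/f_D(q)$ on $[D]$. For every positive integer $x$,*
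$$\mathbb P[x\le t]=q\,\mathbb P[x<t]+\frac{\mathbf 1\{x\le D\}}{f_D(q)}.$$

*Proof.* If $x>D$, all terms vanish. Otherwise, the two probabilities are $f_{D-x+1}(q)/f_D(q)$ and $f_{D-x}(q)/f_D(q)$, and $f_{s+1}(q)=qf_s(q)+1$. ∎

### C. Growth of the recursion

**Lemma 4.** *For all $j,T\ge1$, we have $r_{j,T}^T\ge j$ and $\Lambda_T(r_{j,T})\ge(j+1)/2$. Moreover, $\Lambda_T(r_{L,T})/L\to1$ as $L\to\infty$, uniformly in $T$.*

*Proof.* We omit the subscript $T$. Both inequalities hold for $j=1$. Since $r_j\ge1$, convexity gives
$$r_{j+1}^T\ge r_j^T+Tr_j^{T-1}/f(r_j)\ge r_j^T+1.$$

Let $\Delta_j\triangleq\Lambda(r_{j+1})-\Lambda(r_j)$. Again by convexity,
$$\Lambda'(r_j)/f(r_j)\le\Delta_j\le\Lambda'(r_{j+1})/f(r_j).$$
The ratio $\Lambda'(q)/f(q)$ is the mean of $t/T$ when $t\in[T]$ has weight proportional to $q^t$. For $q\ge1$, it lies in $[1/2,1]$. Thus $\Delta_j\ge1/2$, which proves the second inequality.

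For $q>1$, the variable $T-t$ is a geometric variable of mean $1/(q-1)$, conditioned to be less than $T$. The ratio is therefore at least $1-1/(T(q-1))$. Since $T(r_j-1)\ge T\ln r_j\ge\ln j$, we obtain $\Delta_j\ge1-1/\ln j$ for $j\ge2$. In the other direction,
$$\Delta_j\le\frac{f(r_{j+1})}{f(r_j)}\le\Big(\frac{r_{j+1}}{r_j}\Big)^T\le e^{1/\Lambda(r_j)}\le e^{2/(j+1)}.$$
Hence $\Delta_j\to1$ uniformly in $T$, and summing over $j$ proves the last claim. ∎

## VI. Proofs of Theorem 1 and Proposition 1

A *word* is a string of $m$ bits. For a block $x$, let $M_{l,x}$ be $V_x[\mathcal H_l]$, padded with zeros to form a word. If $T=1$, the hypothesis of Theorem 1 reads $L\le\rho$, and the dealer sends the $L$ words of a single block. Assume now that $T\ge2$.

### A. Coding scheme

For an integer $s$, let
$$\mathcal K_s\triangleq\{x\in[T]^L:x_1+\dots+x_L=s\}.$$
Fix $s$ with $L\le s\le LT$, and index the blocks by $\mathcal K_s$. Let $e_l$ be the $l$-th unit vector. The dealer publishes every word $M_{l,x}$ with $x_l=1$, and the words
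$$P_y\triangleq\bigoplus_{l:\,y_l<T}M_{l,y+e_l},\qquad y\in\mathcal K_{s-1}.$$
Decoder $l$ decodes Block $x$ in Round $x_l$.

### B. Coding scheme analysis

If $x_l=1$, the word $M_{l,x}$ is public. Otherwise, it is a term of $P_{x-e_l}$. Every other term of this sum comes from a block $x-e_l+e_{l'}$ with $l'\ne l$, which Decoder $l$ decoded in Round $x_l-1$. These terms can be cancelled, so the scheme is a whole-block $T$-round chain. It has $|\mathcal K_s|\le T^{L-1}$ blocks.

Let $\ell_s$ be the number of published words. For $q>0$,
$$\sum_{s=L}^{LT}q^{s-L}|\mathcal K_s|=f_T(q)^L,\qquad\sum_{s=L}^{LT}q^{s-L}\ell_s\le qf_T(q)^L+Lf_T(q)^{L-1}.$$
Choose $s$ to minimize $\ell_s/|\mathcal K_s|$. This value can be computed from the coefficients of $f_T^L$ and $f_T^{L-1}$. For every $q>0$, it satisfies
$$\ell_s/|\mathcal K_s|\le q+L/f_T(q).\tag{4}$$
Take $q=\rho(1-1/T)$. Then $f_T(q)\ge c_Tf_T(\rho)$, so the hypothesis $L\le c_T\rho f_T(\rho)/T$ gives $L/f_T(q)\le\rho/T$. The right side of (4) is therefore at most $\rho$. ∎

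### C. Proof of Proposition 1

Since $h_b(1/6)<2/3$, the greedy Gilbert–Varshamov construction gives $v_1,\dots,v_L\in\{0,1\}^d$ at pairwise Hamming distance at least $d/6$. Let $s\triangleq\lceil d/\ln\rho\rceil$, and index the blocks by $[s]^d$. The dealer publishes
$$P_y\triangleq\bigoplus_{l:\,y+v_l\in[s]^d}M_{l,y+v_l},\qquad y\in\{0,\dots,s\}^d.$$
The number of words per block is $(1+1/s)^d\le\rho$.

Define $\theta_l(x)\triangleq\langle2v_l-\mathbf 1,x\rangle$. Then $\theta_l(v_l)-\theta_l(v_{l'})$ is the Hamming distance between $v_l$ and $v_{l'}$. Every unwanted term of $P_{x-v_l}$ thus comes from a block on which $\theta_l$ is at most $\theta_l(x)-d/6$. Decoder $l$ can therefore decode Block $x$ in Round
$$1+\big\lfloor6\big(\theta_l(x)-\min\nolimits_{[s]^d}\theta_l\big)/d\big\rfloor.$$
The range of $\theta_l$ on $[s]^d$ has length $d(s-1)$, so there are at most $1+6(s-1)\le1+6d/\ln\rho$ rounds. ∎

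Taking instead $d=\lceil\log L\rceil$ and distance 1 gives the pipelined form of the balanced chain of [6], with $1+d(s-1)$ rounds.

## VII. Proof of Theorem 2

Write $r_j$ for $r_{j,T}$.

### A. Lower bound

Use the ordering $1,\dots,L$, and draw the thresholds independently, with $t_l\sim\pi_{T,r_{L-l}}$. We claim that a block alive at Step $l$ has expected score $r_{L-l+1}$ from that step on.

This is trivial for $l=L+1$. Assume it for $l+1$, and let $q=r_{L-l}$ and $x=x_l(i)$. By Lemma 3 and (1), the expected score of Block $i$ from Step $l$ on is
$$\mathbb P[x\le t_l]+q\,\mathbb P[x\ge t_l]=q+\frac1{f_T(q)}=r_{L-l+1}.$$
Every block thus has expected score $r_L$, and Lemma 2 gives $\sigma\ge r_L$.

### B. Coding scheme

The dealer publishes $V_i[\mathcal H_l\setminus\mathcal W_l]$ for all $l$ and $i$, which costs at most $L\epsilon m$ bits per block. Let $M'_{l,i}$ be $V_i[\mathcal W_l]$, padded to form a word.

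In Round 1, Decoder $l$ uses these public bits to advance every block to the position just before $\mathcal I_l$. It then knows $M'_{l',i}$ for all $l'<l$ and all $i$. To finish Block $i$, it needs only $M'_{l,i}$.

By downward induction on $l$, we construct a message for some number $k_l$ of blocks with the following properties.

- It consists of $r_{L-l+1}k_l$ words.
- It depends only on the words $M'_{l',i}$ with $l'\ge l$.
- It lets Decoders $l,\dots,L$ finish all $k_l$ blocks in $T$ further rounds.

For $l=L$, take one block and its word $M'_{L,1}$.

For $l<L$, let $q=r_{L-l}$, which is rational. Choose disjoint groups of blocks $\mathcal G_1,\dots,\mathcal G_T$ with $|\mathcal G_{t+1}|=q|\mathcal G_t|$, all of whose sizes are multiples of $k_{l+1}$. Let $Q_t$ be the message for Decoders $l+1,\dots,L$ on $\mathcal G_t$, obtained from parallel copies of the previous construction. It has $q|\mathcal G_t|$ words. Let $B_t\triangleq(M'_{l,i})_{i\in\mathcal G_t}$. The new message is
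$$\big(B_1,\ Q_1\oplus B_2,\ \dots,\ Q_{T-1}\oplus B_T,\ Q_T\big).$$

### C. Coding scheme analysis

Decoder $l$ finishes $\mathcal G_1$, computes $Q_1$, obtains $B_2$, and continues with one group per round. Decoders $l+1,\dots,L$ already know every $B_t$. They obtain all the $Q_t$ at once and finish the groups in parallel in $T$ rounds.

The number of words per block is $f_{T+1}(q)/f_T(q)=r_{L-l+1}$, which completes the induction. For $l=1$, we obtain a chain with $T+1$ rounds and expansion $r_L+L\epsilon$. ∎

## VIII. Proof of Theorem 3

For $T=1$, the claim follows from Theorem 2, since $r_{L,1}=L$. Assume that $T\ge2$. Fix integers $D\in[T-1]$, $a\ge2$, and $b\ge1$ with $a+b=L$. Set
$$\tau\triangleq T-D,\qquad\gamma\triangleq\frac b{af_D(\sigma)}.$$

### A. A random screening

Put Decoders $1,\dots,L-1$ in uniformly random order, and put Decoder $L$ last. Choose the thresholds independently of the order, as follows.

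- The first $b$ thresholds are independent, with distribution $\pi_{D,\sigma}$.
- The next $a-1$ thresholds all equal $t+1$, where $t$ is uniform on $\{D,\dots,T-1\}$ and independent of the first $b$ thresholds. We call the corresponding decoders the *middle* decoders.
- The last threshold is $T$.

Fix a block $i$ and write $x_l$ for $x_l(i)$. Let $\mathcal E$ be the event that the block is alive after the first $b$ steps. We have $\mathbb P[\mathcal E]>0$, since the first $b$ thresholds may all equal 1. For $u\in[T]$, let $C_u$ be one plus the number of middle decoders with $x_l\le u$. In particular, $C_T=a$.

### B. Score analysis

*1) The first $b$ steps.* Let $S_1$ be the score in these steps. Applying Lemma 3 at each step at which the block is alive gives
$$\mathbb E[S_1]=\sigma\,\mathbb P[\mathcal E^c]+\frac1{f_D(\sigma)}\sum_{j=1}^b\mathbb P[\text{alive at Step }j,\ x_{l_j}\le D].$$
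Let $j\le b<j'<L$. Given the first $j-1$ decoders and thresholds, $l_j$ and $l_{j'}$ have the same distribution. Hence
$$\mathbb P[\text{alive at Step }j,\ x_{l_j}\le D]=\mathbb P[\text{alive at Step }j,\ x_{l_{j'}}\le D]\ge\mathbb P[\mathcal E,\ x_{l_{j'}}\le D].$$
Averaging over the $a-1$ values of $j'$, and using $b/(a-1)\ge b/a$, we obtain
$$\mathbb E[S_1]\ge\sigma\,\mathbb P[\mathcal E^c]+\gamma\,\mathbb E[\mathbf 1_{\mathcal E}(C_D-1)].\tag{5}$$

*2) The remaining steps.* Condition on the first $b$ decoders and thresholds, and suppose that $\mathcal E$ holds. The numbers $C_u$ are now fixed, and the middle decoders are in uniformly random order.

Given $t$, the block scores once at the first middle decoder with $x_l\le t$. If there is no such decoder, it scores once at the last step. It also scores at each middle decoder with $x_l=t+1$ that precedes all $C_t-1$ middle decoders with $x_l\le t$. Each of these $C_{t+1}-C_t$ decoders does so with probability $1/C_t$.

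The expected score given $t$ is therefore $C_{t+1}/C_t$. By the inequality of arithmetic and geometric means, its average over $t$ satisfies
$$\frac1\tau\sum_{t=D}^{T-1}\frac{C_{t+1}}{C_t}\ge\Big(\frac a{C_D}\Big)^{1/\tau}.\tag{6}$$

*3) The total score.* By (5) and (6), the score $S$ of the block satisfies
$$\mathbb E[S]-\sigma\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\gamma C_D+(a/C_D)^{1/\tau}-\gamma-\sigma\Big)\Big].$$
Apply the inequality of the means to $\gamma C_D$ and $\tau$ copies of $(a/C_D)^{1/\tau}/\tau$. This gives
$$\mathbb E[S]-\sigma\ge\mathbb P[\mathcal E]\Big((\tau+1)\big(\gamma a/\tau^\tau\big)^{1/(\tau+1)}-\gamma-\sigma\Big).$$
The expression in the large parentheses does not depend on the block. If it were positive, every block would have expected score greater than $\sigma$, contradicting Lemma 2. With $s\triangleq\tau+1$ and $g(s)\triangleq(s-1)^{s-1}/s^s$, we conclude that
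$$b\le f_D(\sigma)\,g(s)\,(\sigma+\gamma)^s.\tag{7}$$

### C. Choice of the parameters

Let $\eta\triangleq(\ln L)^{-1/2}$. We may assume that $\eta\le1/2$, by setting $\zeta_L=1$ for smaller $L$. Choose $D\triangleq\lceil\eta T\rceil$ and $a\triangleq\lceil\eta L\rceil$. These choices are admissible, and
$$b\ge(1-\eta)L-1,\qquad b/a\le1/\eta,\qquad\max\{2,(1-\eta)T\}\le s\le T.$$

We bound the factors in (7). First,
$$f_D(\sigma)\sigma^s=\sigma^{T-D+1}+\dots+\sigma^T\le T\Lambda_T(\sigma).$$

Second, $(\ln g)'(u)=\ln(1-1/u)\ge-2/u$ for $u\ge2$. Since $g(T)=c_T/T$,
$$g(s)\le g(T)\Big(\frac Ts\Big)^2\le\frac{c_T}{T(1-\eta)^2}.$$

Third, $\sigma^T\ge L$ by Theorem 2 and Lemma 4. The inequality of the means then gives $\sigma f_D(\sigma)\ge D\sigma^{(D+1)/2}\ge\eta TL^{\eta/2}$. Therefore
$$(1+\gamma/\sigma)^s\le e^{T\gamma/\sigma}\le\exp\big(\eta^{-2}L^{-\eta/2}\big).$$

Substituting these bounds in (7) yields
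$$(1-\eta)L-1\le\frac{\exp(\eta^{-2}L^{-\eta/2})}{(1-\eta)^2}\;c_T\Lambda_T(\sigma).$$
Both $\eta$ and $\eta^{-2}L^{-\eta/2}=(\ln L)e^{-\sqrt{\ln L}/2}$ depend only on $L$ and tend to zero. This proves the theorem. ∎

## IX. Concluding Remarks

We determined the worst-case trade-off between public communication and decoding rounds for chained polar codes in secret sharing. For $1<\rho\le2$, the number of rounds is known up to an additive $O(1/\ln\rho)$. For whole-block chains, the number of minimal qualified sets that can be served is known up to a factor $1+o(1)$ as it grows.

Two questions remain open. The first is whether the chain of Section VI-A is exactly optimal among whole-block chains for every finite $L$ and $T$. The second is whether the optimal leading constant can be reached with as few blocks as in Proposition 1.

## References

[1] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

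[2] G. R. Blakley, "Safeguarding cryptographic keys," in *Proc. AFIPS National Computer Conference*, 1979.

[3] R. Sultana and R. A. Chou, "Secret sharing schemes from correlated random variables and rate-limited public communication," arXiv:2505.04076, 2025.

[4] S. H. Hassani, S. B. Korada, and R. Urbanke, "The compound capacity of polar codes," arXiv:0907.3291, 2009.

[5] S. H. Hassani and R. Urbanke, "Universal polar codes," arXiv:1307.7223, 2013.

[6] M. Ye and A. Barg, "Universal source polarization and an application to a multi-user problem," arXiv:1408.6824, 2014.

[7] E. Şaşoğlu and L. Wang, "Universal polarization," arXiv:1307.7495, 2013.

[8] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[9] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

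[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," in *Proc. ACM STOC*, 2002.

[11] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.

[12] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," in *Proc. IEEE ITW*, 2016.

[13] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

[14] E. Arıkan, "Source polarization," in *Proc. IEEE ISIT*, 2010.

[15] E. Arıkan and E. Telatar, "On the rate of channel polarization," in *Proc. IEEE ISIT*, 2009.

[16] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," in *Proc. CRYPTO*, 1988.
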